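\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[ruled,noend,linesnumbered]{algorithm2e}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tG}{\widetilde{G}}
\newcommand{\tA}{\widetilde{A}}
\newcommand{\GOE}{\mathsf{W}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\opt}{opt}

\begin{document}
\title{On the Price of Community Obfuscation and the Spectral Gap:
The Two-Community Block Model with Growing Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Community obfuscation asks for a small change to a graph after which its
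communities cannot be detected. Obfuscation methods are usually judged against
particular detectors. We ask how many edges must change to defeat all of them.

We determine this number, up to absolute constant factors, in the symmetric
two-community stochastic block model with average degree $d\to\infty$, $d=o(n)$,
and fixed signal strength $\lambda>1$. Let $\Delta=(\lambda-1)^2/\lambda$ be the
normalized spectral gap. For an obfuscator that knows the labels,
$\Theta\big(n\sqrt d\,\Delta/\log(2+1/\Delta)\big)$ edge insertions and
deletions are necessary and sufficient to reduce every detector to random
guessing. The detector may know the obfuscator and have unlimited computing power.

Near the threshold $\lambda=1$, the price in units of $n\sqrt d$ is therefore of
order $(\lambda-1)^2/\log\frac1{\lambda-1}$, whereas cancelling the excess signal
costs order $\lambda-1$. As $\lambda\to\infty$, cancellation is optimal including
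its constant. If $d/\log^2n\to\infty$ and the budget is imposed on each node, the
price is $\Theta(\Delta\sqrt d)$ edges per node, and insertions suffice.
\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{ocial}, communication and collaboration networks are often
released for analysis, and their edges can reveal the groups to which their nodes
belong. Community obfuscation is the task of perturbing a graph so that these
groups cannot be inferred \cite{Nag,Waniek,Fionda,REM}.

Liu, Fu, Wang and Zhou \cite[Sec.~VI]{LFWZ} connected this task with the graph
spectrum. In experiments on the stochastic block model they observed that
spectral clustering fails when a gap in the Laplacian spectrum disappears. Their
Problem~3 asks for a minimal perturbation that hides the communities, and they
proposed to close the gap by adding edges that raise the von Neumann graph entropy.

\subsection{Motivations}
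That proposal comes with no bound on the number of edges. Moreover, defeating
spectral clustering need not protect the communities, since a detector that knows
the perturbation rule may try to undo it. This gives our first question.

\smallskip
\textbf{RQ1:} \emph{How many edges must be changed so that no detector does
better than a random guess?}
\smallskip

Take two communities on $n$ nodes, with edge probabilities
$(d\pm\lambda\sqrt d)/n$ inside and across them. Detection is possible exactly
when $\lambda>1$ \cite{MNS1,Mas,MNS2,DAM}. The obvious obfuscator adds random edges
across the communities until $\lambda$ falls to $1$. For large $d$ this takes about
$(\lambda-1)n\sqrt d/2$ edges.

The spectrum suggests a different answer. In units of $\sqrt d$, the informative
adjacency eigenvalue is $\lambda+1/\lambda$ and the bulk ends at $2$ \cite{NN}.
The gap is $(\lambda-1)^2/\lambda$, which is far smaller than $\lambda-1$ near the
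threshold.

\smallskip
\textbf{RQ2:} \emph{Is the price of obfuscation governed by the excess signal or
by the spectral gap?}

\subsection{Contributions}
We answer both questions for this model when $d\to\infty$ at any rate with
$d=o(n)$, and the obfuscator knows the labels.
\begin{itemize}
\item \textbf{The price at every signal strength:} Theorem~\ref{thm:main} gives
upper and lower bounds that agree up to an absolute constant for all $\lambda>1$.
The price is governed by the adjacency spectral gap, with a logarithmic saving
when the gap is small. Equivalently, we find the order of the largest number of
adversarial edits that community detection can tolerate.
\item \textbf{An explicit obfuscator:} Near the threshold,
Algorithm~\ref{alg:main} computes one spectral score per node and rewires edges
among the nodes with extreme scores. We prove that it defeats every detector.
\item \textbf{Budgets per node:} If $d/\log^2n\to\infty$ and each node has its own
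budget, the logarithm disappears and insertions suffice (Theorem~\ref{thm:node}).
\end{itemize}

\noindent\textbf{Roadmap:} Section~\ref{sec:rel} discusses earlier work and
Section~\ref{sec:pre} sets up the model. Section~\ref{sec:price} states the main
results and proves the lower bounds. Section~\ref{sec:alg} analyzes the obfuscator,
with the longer calculations in the appendices. Section~\ref{sec:end} concludes.

\section{Related Work}\label{sec:rel}

\subsection{Community Obfuscation}
Existing methods use centrality, modularity, safeness or entropy to select edits
\cite{Nag,Waniek,Fionda,REM,LFWZ}, and recent work targets graph neural networks
\cite{MMC}. They are evaluated against chosen detectors. Our lower bounds apply to
all methods that edit edges.

\subsection{Robust Community Detection}
Semidefinite programs tolerate adversarial edits well above the threshold
\cite{MMV}, and close to it when the degree is large \cite{MS}. Ding, d'Orsi, Nasser
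and Steurer \cite{DDNS} obtained robust recovery down to the threshold at constant
degree. Mohanty, Raghavendra and Wu \cite{MRW} treated general block models, with a
sufficiently small linear number of edits. In the other direction, Moitra, Perry
and Wein \cite{MPW} showed that even a monotone adversary can shift the threshold
at constant degree. To our knowledge, the order of the tolerable budget as
$\lambda\downarrow1$ was not known. Our lower bound follows the approach of
\cite{MS,DMS}. The matching upper bound is the main new result.

\subsection{Origins of the Techniques}
Conditional second moments are a standard way to prove undetectability \cite{BMNN}.
Our passage from graphs to Gaussian matrices is a multiplicative form of
Lindeberg's method \cite{Cha}. Concealing a planted vector near the spectral edge
is the idea of spectral planting \cite{BBKMW}, where the goal is computational
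hardness. Our integral over score vectors resembles Kac--Rice computations for
spin glasses \cite{ABC}.

\section{Preliminaries}\label{sec:pre}

Throughout, $\lambda>1$ is fixed, $d=d_n\to\infty$ and $d=o(n)$. We use the
normalized inner product $\ip xy=n^{-1}\sum_ix_iy_i$ and its norm. For $n\times2$
matrices, $X^*X'=X^\top X'/n$ and $\|X\|^2=\tr X^*X$. For $2\times2$ matrices,
$\|\cdot\|$ is the Frobenius norm and $\sym$ is the symmetric part. The letters
$c,C$ and the symbols $\lesssim,\asymp$ refer to positive absolute constants. In
limits $n\to\infty$, the terms $O(\cdot)$ and $o(\cdot)$ may depend on fixed
parameters, and ``whp'' means with probability $1-o(1)$. We write $J$ for the
all-ones matrix. The symmetric matrix $\GOE$ has independent centered Gaussian
entries, of variance $1/n$ above the diagonal and $2/n$ on it.

\begin{definition}[Block model]
The label vector $\sigma$ is uniform on $\{\pm1\}^n$. Given $\sigma$, each pair
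$i<j$ is an edge of $G$ independently with probability
$p_{ij}=(d+\lambda\sqrt d\,\sigma_i\sigma_j)/n$. The adjacency matrix is $A$, and
the noise matrix is $W=(A-\E[A\mid\sigma])/\sqrt d$.
\end{definition}

\begin{definition}[Hiding]
An obfuscator is a sequence of randomized maps $(G,\sigma)\mapsto\tG$, where $\tG$
is a simple graph on the same nodes, with adjacency matrix $\tA$. It \emph{hides}
the communities if $\ip{\hat\sigma}{\sigma}\to0$ in probability for every sequence
of randomized detectors $\hat\sigma=\hat\sigma(\tG)\in\{\pm1\}^n$.
\end{definition}

\begin{definition}[Price and gap]
The price $\kappa(\lambda)$ is the infimum of those $\kappa$ for which some hiding
obfuscator inserts or deletes at most $\kappa n\sqrt d$ edges whp. The gap is
$\Delta=\lambda+1/\lambda-2$.
\end{definition}

The price may depend on the sequence $d_n$, but our bounds do not. We use the
following known fact \cite{BGN}: the largest eigenvalue and the operator norm of
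$\GOE+\lambda\sigma\sigma^\top/n$ tend to $2+\Delta$ in probability, while the
operator norm of $\GOE$ tends to $2$.

\section{Obfuscation Price Analysis}\label{sec:price}

\subsection{Bounds on the Price}

\begin{theorem}[Total budget]\label{thm:main}
There are absolute constants $c,C>0$ such that, for every $\lambda>1$ and every
sequence $d\to\infty$ with $d=o(n)$,
\[
 \frac{c\,\Delta}{\log(2+1/\Delta)}\le\kappa(\lambda)\le\frac{C\,\Delta}{\log(2+1/\Delta)}.
\]
Moreover, $\kappa(\lambda)/\lambda\to1/2$ as $\lambda\to\infty$.
\end{theorem}

\begin{theorem}[Budget per node]\label{thm:node}
Suppose also that $d/\log^2n\to\infty$. Some hiding obfuscator deletes no edge and
whp inserts at most $C\Delta\sqrt d$ edges at each node. No obfuscator that whp
changes at most $\Delta\sqrt d/4$ edges at each node is hiding.
\end{theorem}

The proofs use two tools, which are proved in Appendix~\ref{app:tools}. Let
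$\mu_{\rm sc}$ be the semicircle law on $[-2,2]$, and let $g$ be a standard
Gaussian vector independent of $(G,\sigma)$.

\begin{lemma}[Noise matrix]\label{lem:noise}
Let $x,y\in\{\sigma,g\}$.
\begin{enumerate}
\item[(a)] Whp, $|u^\top Wv|\le Cn$ for all $u,v\in[-1,1]^n$.
\item[(b)] If $h$ is continuous with polynomial growth, then
$n^{-1}\tr h(W)\to\int h\,d\mu_{\rm sc}$ and
$\ip x{h(W)y}\to\mathbf 1_{\{x=y\}}\int h\,d\mu_{\rm sc}$ in $L^1$.
\item[(c)] If $h$ is bounded and continuous, the variables $(h(W)x)_1^2$ are
uniformly integrable in $n$.
\end{enumerate}
\end{lemma}

Call a family of vectors \emph{spread} if
$n^{-1}\sum_iu_i^2\mathbf 1_{\{|u_i|>B\}}\to0$ as $B\to\infty$, uniformly over its
members $u$ and over $n$.

\begin{lemma}[Gaussian comparison]\label{lem:swap}
Let $M$ be a deterministic symmetric matrix with entries $O(1/n)$. Let $Y$ be
symmetric with zero diagonal and independent entries above it. Assume, uniformly
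in $i<j$, that $|Y_{ij}|\le d^{-1/2}$, $\E Y_{ij}=M_{ij}+o(1/n)$ and
$\operatorname{var}Y_{ij}=(1+o(1))/n$. Let $u$ be spread, with all $u_i\ge1$.
Suppose that $\Phi>0$, viewed as a function $\Phi(t)$ of any entry $(i,j)$ with the
others fixed, satisfies
\[
 |\Phi^{(k)}(t)|\le\Lambda e^{\Lambda|t|}(u_i+u_j)^k\,\Phi(0),\qquad k=1,2,3,
\]
for a fixed $\Lambda$. Then $\E\Phi(Y)\le e^{o(n)}\E\Phi(M+\GOE)$, where $o(n)$
depends only on the stated bounds.
\end{lemma}

\subsection{Lower Bounds}

\begin{IEEEproof}[Proof of the lower bounds in Theorems~\ref{thm:main} and~\ref{thm:node}]
The top unit eigenvector $v$ of $\GOE+\lambda\sigma\sigma^\top/n$ has a component
orthogonal to $\sigma$ whose direction is uniformly random. Clipping its entries to
$[-B,B]$ therefore changes it by at most $Ce^{-cB^2}+o(1)$ in norm. Take
$B^2=C\log(2+1/\Delta)$, and round the clipped entries toward zero on a fixed fine
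grid. The result has Rayleigh quotient numerator at least $2+3\Delta/4$ whp.

Let $\mathcal X$ consist of the grid vectors with $\|x\|\le1$ and
$\max_i|x_i|\le B$, and put $\opt(Y)=\max_{x\in\mathcal X}\ip x{Yx}$. Apply
Lemma~\ref{lem:swap}, with $u_i=1$, to
$\Phi(Y)=(\sum_{x\in\mathcal X}e^{\tau x^\top Yx})^{t/\tau}$. Since
$|\mathcal X|=e^{O(n)}$ and $\tau$ is arbitrarily large, Gaussian concentration
gives, for each real $t$,
\[
 \E e^{tn\opt(Y)}\le\exp\big(tn\,\E\opt(M+\GOE)+t^2n+o(n)\big).
\]
Small $t$ of both signs show that $\opt(Y)-\E\opt(M+\GOE)\to0$ in probability.
Condition on $\sigma$ and put $Y_0=(A-\frac dn(J-I))/\sqrt d$, which equals
$W+\lambda(\sigma\sigma^\top-I)/n$. Whp,
\[
 \opt(W)\le2+o(1),\qquad \opt(Y_0)\ge2+3\Delta/4-o(1).
\]
Form $Y$ from $\tA$ as $Y_0$ is formed from $A$. If at most
$\Delta n\sqrt d/(8B^2)$ edges change, then $|\ip x{(Y-Y_0)x}|\le\Delta/4$ on
$\mathcal X$. The same holds if at most $\Delta\sqrt d/4$ edges change at each node,
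because the largest absolute row sum bounds the operator norm. A maximizer $\hat x$
for $Y$ then has $\ip{\hat x}{Y_0\hat x}\ge2+\Delta/4-o(1)$, so
$\lambda\ip{\hat x}\sigma^2\ge\Delta/4-o(1)$. Independent signs $\hat\sigma_i$ with
means $\hat x_i/B$ form a detector whose overlap stays away from zero.

For the limit $\lambda\to\infty$, take a hiding obfuscator with budget $\kappa$.
Draw $k$ independent samples $(G^l,\sigma^l)$ from the posterior given $\tG$, with
associated matrices $Y_0^l$. Each sample is itself a detector, so their pairwise
overlaps tend to zero. Put
\[
 h_{ij}=\frac1k\sum_l\sigma^l_i\sigma^l_j,\qquad
 H^l_{ij}=\frac{\sigma^l_i\sigma^l_j-h_{ij}}{1+|h_{ij}|}.
\]
Then $|H^l_{ij}|\le1$, $\sum_lH^l=0$ and $n^{-2}\sum_{ij}h_{ij}^2\to1/k$. Each $H^l$
is constant on at most $4^k$ blocks. By Lemma~\ref{lem:noise}(a), whp
\[
 2\kappa\ge\frac1{kn}\sum_l\tr\big((Y_0^l-Y)H^l\big)
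 \ge\frac\lambda{n^2}\sum_{ij}(1-|h_{ij}|)-C4^k-o(1)
 \ge\lambda(1-k^{-1/2})-C4^k-o(1).
\]
As $k$ is arbitrary, $\liminf_{\lambda\to\infty}\kappa(\lambda)/\lambda\ge1/2$.
\end{IEEEproof}

\section{Algorithm and Upper Bounds}\label{sec:alg}

\subsection{The Obfuscator}
The algorithm has a scale $a>0$, a threshold $T$, a background rate $b$ and a noise
level $s$ with $0<s^2\le a$. Put
\[
 z=2\cosh a,\quad \alpha=\sqrt{e^{2a}-1-s^2},\quad m=e^{-a}\alpha,\quad
 \beta=m(e^a-\lambda),\quad K=\sqrt{\pi/2}\,e^{T^2/2}.
\]
Let $\psi(x)=1/(z-x)$ on $[-2,2]$, extended continuously by constants. Let
$\chi(x)=K\operatorname{sgn}(x)\mathbf 1_{\{|x|>T\}}$. For a standard Gaussian
$\mathsf N$,
\begin{equation}\label{eq:chi}
 \E[\mathsf N\chi(\mathsf N)]=1,\qquad \E|\chi(\mathsf N)|\le1/T.
\end{equation}

\begin{algorithm}[ht]
\caption{\textsf{GapClose}}\label{alg:main}
\KwIn{$G$, $\sigma$, the model parameters, and $a,T,b,s$}
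\KwOut{The graph $\tG$}
$w\leftarrow\psi(W)(\alpha\sigma+sg)$, with $g$ standard Gaussian\;
$f_i\leftarrow\chi(w_i)$ for each node $i$\;
\ForEach{pair $i<j$, independently}{
 $\tilde p_{ij}\leftarrow p_{ij}+\sqrt d\,(b-a^2f_if_j)/n$\;
 \lIf{$ij$ is absent}{insert it with probability $(\tilde p_{ij}-p_{ij})_+/(1-p_{ij})$}
 \lElse{delete it with probability $(p_{ij}-\tilde p_{ij})_+/p_{ij}$}
}
\end{algorithm}

The algorithm needs one eigendecomposition and $O(n^2)$ further operations.
Informally, $w$ lies near the upper edge of the spectrum, and the edits lower the
spectrum by $a^2$ in that direction. By \eqref{eq:chi}, using $f$ in place of $w$
has about the same effect with a factor of order $T^2$ fewer edits.

\begin{theorem}[Guarantee of \textsf{GapClose}]\label{thm:alg}
There are absolute constants $a_0,c_0,T_0>0$ with the following property. Let
$a\le a_0$, $\lambda\le1+c_0a$, $T\ge T_0$, $K\le a^{-1/20}$ and
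$b\in\{0,a^2K^2\}$. If $s=s_n$ tends to zero slowly enough, Algorithm~\ref{alg:main}
hides the communities. For $b=0$ it changes at most $3a^2n\sqrt d/T^2$ edges whp.
\end{theorem}

\begin{IEEEproof}[Proof of the upper bounds in Theorems~\ref{thm:main} and~\ref{thm:node}]
Inserting random edges across the communities until both edge probabilities agree
makes $\tG$ independent of $\sigma$. This takes $(\lambda/2+o(1))n\sqrt d$ edges.
If $d/\log^2n\to\infty$, it takes at most $2\lambda\sqrt d$ at each node. These
bounds suffice when $\lambda\ge1+c_0a_0$.

Otherwise put $a=(\lambda-1)/c_0$, so that $a^2\asymp\Delta$. We may decrease $a_0$
as needed. For Theorem~\ref{thm:main}, take $b=0$ and $K=a^{-1/20}$, so that
$T^2\asymp\log(1/a)$. For Theorem~\ref{thm:node}, take $T=T_0$ and $b=a^2K^2$. Then
$0\le\tilde p_{ij}-p_{ij}\le2b\sqrt d/n$. No edge is deleted, and by Chernoff's
bound every node receives at most $3b\sqrt d$ edges whp.
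\end{IEEEproof}

\subsection{Reduction to Two Posterior Samples}
We now work under the hypotheses of Theorem~\ref{thm:alg}, with $s$ fixed and small
in terms of $a$. Given $\tG$, draw a second, conditionally independent copy of all
hidden variables, marked by primes. Put $q=\ip\sigma{\sigma'}$. By the
Cauchy--Schwarz inequality, every detector satisfies
\begin{equation}\label{eq:det}
 \E\ip{\hat\sigma}\sigma^2\le
 \Big(n^{-2}\sum_{ij}\E\big[\E[\sigma_i\sigma_j\mid\tG]^2\big]\Big)^{1/2}=(\E q^2)^{1/2}.
\end{equation}

\begin{lemma}[Second moment]\label{lem:second}
Let $x$ be a hidden variable. Suppose that, restricted to an event $\mathcal T$,
the joint density of $(x,\tG)$ is at most $F$. For every law $P_0$ on graphs with
full support and every set $\mathcal B$,
\begin{equation}\label{eq:second}
 \PP\big((x,x')\in\mathcal B\big)\le2\PP(\mathcal T^c)+
 \Big(\int_{\mathcal B}\sum_{\tG}\frac{F(x,\tG)F(x',\tG)}{P_0(\tG)}\,dx\,dx'\Big)^{1/2}.
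\end{equation}
\end{lemma}
\begin{IEEEproof}
For each $\tG$, let $\pi_{\tG}$ be the restricted joint measure. Its mass is at
most $\PP(\tG)$. The probability that both copies satisfy $\mathcal T$ and lie in
$\mathcal B$ is
$\sum_{\tG}\pi_{\tG}^{\otimes2}(\mathcal B)/\PP(\tG)
\le\sum_{\tG}\pi_{\tG}^{\otimes2}(\mathcal B)^{1/2}$.
Apply the Cauchy--Schwarz inequality with weights $P_0$.
\end{IEEEproof}

Put
\[
 \bar p=\frac{d+b\sqrt d}n,\qquad Y=\frac{\tA-\bar p(J-I)}{\sqrt d},\qquad
 M=\frac{\lambda\sigma\sigma^\top-a^2ff^\top}n .
\]
Let $P_M$ have independent edges with probabilities
$\tilde p_{ij}=\bar p+\sqrt dM_{ij}$, and let $P_0$ be the case $M=0$. If $f$ were
fixed in advance, the algorithm would output a sample of $P_M$. Multiplying the
laws edge by edge gives
\begin{equation}\label{eq:tilt}
 \frac{P_MP_{M'}}{P_0}=e^{\frac n2\tr(MM')+o(n)}\bar P,\qquad
 \tr(MM')=\lambda^2q^2-\lambda a^2\big(\ip f{\sigma'}^2+\ip{f'}\sigma^2\big)+a^4\ip f{f'}^2 .
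\end{equation}
Indeed, the normalizing factor of one edge is
$1+dM_{ij}M'_{ij}/(\bar p(1-\bar p))$. The product law $\bar P$ has edge
probabilities $\bar p+\sqrt d(M_{ij}+M'_{ij})+O(1/n)$. Under $\bar P$, the matrix $Y$
thus satisfies Lemma~\ref{lem:swap} with mean matrix $M+M'$.

The next lemma accounts for the dependence of $f$ on $G$. Write $L=a+e^{-2a}/2$ and
$\phi(x)=e^{-x^2/(2s^2)}+\iota$, where $\iota\in(0,1)$ is a constant used only in
the analysis.

\begin{lemma}[Density bound]\label{lem:dens}
For each $\varepsilon>0$ there is an event $\mathcal T$ of probability at least
$1-\varepsilon-o(1)$ on which $\|w\|=1+o(1)$, $\ip\sigma w=m+o(1)$, and $w$ lies in
a spread family independent of $\iota$. Restricted to $\mathcal T$, the joint
density of $(\sigma,w,\tG)$ is at most
\begin{equation}\label{eq:dens}
 2^{-n}e^{nL+o(n)}(2\pi s^2)^{-n/2}P_M(\tG)\prod_i\phi(r_i),\qquad
 r=(zI-Y+M)w-\alpha\sigma .
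\end{equation}
\end{lemma}
\begin{IEEEproof}
The $\mu_{\rm sc}$-integrals of $\psi$, $\psi^2$ and $-\log\psi$ are $e^{-a}$,
$(e^{2a}-1)^{-1}$ and $L$. Lemma~\ref{lem:noise}(b) gives the two limits. It also
gives, whp, $\det\psi(W)=e^{-nL+o(n)}$ and $\|(zI-W)w-\alpha\sigma-sg\|=o(1)$. By
Lemma~\ref{lem:noise}(c) and the de la Vall\'ee-Poussin criterion,
$\sup_n\E\Upsilon(|w_1|)<\infty$ for some $\Upsilon\ge0$ with
$\Upsilon(x)/x^2\to\infty$. Exchangeability and Markov's inequality give the spread
family.

We claim that $n^{-1}\sum_i|r_i-sg_i|\to0$ in probability. It suffices to prove
this for $Ew$ in place of $r-sg$, where $E=Y-M-W$. The diagonal of $E$ is
negligible, and off it $\sqrt dE_{ij}=\tA_{ij}-A_{ij}-(\tilde p_{ij}-p_{ij})$. Given
$(G,\sigma,w)$, the edits are independent, with probabilities
$O(d^{-1/2})(A_{ij}+d/n)$. The absolute row sums of $E$ therefore have bounded
second moments. By the Cauchy--Schwarz inequality and uniform integrability, the
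entries with $|w_i|>B$ contribute arbitrarily little when $B$ is large.

For the remaining entries, the conditionally centered part of $E$ contributes
$O(B^2d^{-1/2})$ in mean square. The conditional mean of $E$ is the entrywise
product of $W$ and a matrix with entries $O(d^{-1/2})$ that is constant on at most
$36$ blocks, determined by the values $(\sigma_i,f_i)$. Its contribution vanishes
by Lemma~\ref{lem:noise}(a). This proves the claim.

The density of $w$ given $(G,\sigma)$ is
$(2\pi s^2)^{-n/2}e^{-\sum_ig_i^2/2}/\det\psi(W)$. Since $\log\phi$ is Lipschitz,
the claim gives $e^{-\sum_ig_i^2/2}\le e^{o(n)}\prod_i\phi(r_i)$ whp. The resulting
bound depends only on $(\sigma,w,\tG)$. Summing the other factors of the joint
density over $G$ gives $2^{-n}P_M(\tG)$.
\end{IEEEproof}

\subsection{The Exponent of the Second Moment}
For two points $(\sigma,w)$ and $(\sigma',w')$ allowed by Lemma~\ref{lem:dens}, put
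$U=[\sigma,\sigma']$, $P=[w,w']$, and
\[
 Q=U^*U=\begin{pmatrix}1&q\\q&1\end{pmatrix},\quad
 \Gamma=P^*P=\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix},\quad
 S=U^*P=\begin{pmatrix}m&m_1\\m_2&m\end{pmatrix},\quad
 \Sigma=\Gamma-S^\top Q^{-1}S .
\]
Call the pair \emph{regular} if $|q|\le q_0$, $\det\Sigma\ge s^5$ and
$\Gamma\succeq sI$, where $q_0$ is a small absolute constant. We have dropped $o(1)$
terms from the diagonals of $\Gamma$ and $S$. This is harmless: for fixed $s$, where
$|q|\le q_0$ and $\det\Sigma\ge s^5$, the expressions below are uniformly continuous
functions of finitely many bounded inner products. Define
\begin{gather*}
 \hat U=UQ^{-1/2},\quad \hat P=P\Gamma^{-1/2},\quad V=\hat U^*\hat P,\quad
 Z=Q^{1/2}(\lambda S+\beta I)\Gamma^{-1/2},\\
 \cE=-a^2\big[\ip{f'}wf',\ \ip f{w'}f\big],\qquad X=\hat UZ+\cE\Gamma^{-1/2},\\
 \cF(X)=\tfrac z2\tr(\hat P^*X)-\tfrac12\|X\|^2+\tfrac14\|\sym\hat P^*X\|^2 .
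\end{gather*}
Given $U$ and the parameters $S,\Gamma$, the \emph{reference law} makes the rows of
$P$ independent Gaussians with covariance $\Sigma$ and mean matrix $UQ^{-1}S$.
Consider the ten statistics
\[
 \ip fx,\ \ip{f'}x\quad(x\text{ a column of }U\text{ or }\hat P),\qquad
 \ip f{f'},\qquad\ip{|f|}{\mathbf 1}.
\]
Let $\eta$ be their largest deviation from their reference means. Each is an average
of independent terms with sub-Gaussian norm at most $CK^2$. A deviation of size
$\eta$ therefore has reference probability at most $Ce^{-nD}$, where
$D=c\eta^2/K^4$ and $c$ is now fixed. Finally, set
\begin{equation}\label{eq:R}
 \cR=\tfrac12\tr(MM')-\tfrac{q^2}2-\tfrac{q^4}{12}-D+\cF(X)
 +\tfrac12\log\det(I-V^\top V)+2a-\sinh2a .
\end{equation}

\begin{lemma}[Exponent]\label{lem:rate}
Insert \eqref{eq:dens} into the integral in \eqref{eq:second}. Take $s$ small, and
then $\iota$ small in terms of $s$ and the spread family. The irregular pairs with
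$|q|\le q_0$ contribute $o(1)$. For $\delta>0$, the regular pairs with
$\cR\le-\delta$ contribute at most $\exp(-n(\delta/2-Cs)+o(n))$.
\end{lemma}

\begin{lemma}[Negativity]\label{lem:neg}
Suppose that $q_0,c_0,a_0$ are small enough. There is a function $\cC\ge q^4$ of
the regular pair such that
\[
 \cR\le-c(\cC+D)+s^2 .
\]
If $\cC+D$ is small enough in terms of $a$, then $\ip{|f|}{\mathbf 1}\le2/T$.
\end{lemma}

These lemmas are proved in Appendices~\ref{app:rate} and~\ref{app:neg}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:alg}]
First we exclude $|q|>q_0$. Whp $\|w\|^2\le2$, so $f$ has at most $2n/T^2$ nonzero
entries. There are at most $e^{n\omega(T)}$ such vectors, where $\omega(T)\to0$ as
$T\to\infty$. Since $\PP(f\mid G,\sigma)\le1$, the joint mass of $(\sigma,f,\tG)$ is
at most $2^{-n}P_M(\tG)$. By Chernoff's bound, the fraction of label pairs with
overlap $q$ is at most $e^{-n(q^2/2+q^4/12)}$. Apply Lemma~\ref{lem:second} to
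$(\sigma,f)$. By \eqref{eq:tilt}, the exponent at overlap $q$ is at most
\[
 2\omega(T)+\tfrac12(\lambda^2-1)+\tfrac12a^4K^4-\tfrac1{12}q^4 .
\]
This is negative for $|q|\ge q_0$ if $T_0$ is large and $a_0$ is small.

Next fix a small $\delta>0$, and take $s$ small in terms of $a$ and $\delta$.
Lemmas~\ref{lem:second}--\ref{lem:neg} show that the pair is regular with
$\cC+D\le\delta$, except with probability $2\varepsilon+o(1)$. The choice of $s$
does not depend on $\varepsilon$, which is arbitrary. Hence whp $q^4\le\delta$ and
$\ip{|f|}{\mathbf 1}\le2/T$. Letting $s$ and $\delta$ tend to zero slowly and using
\eqref{eq:det} proves hiding.

Finally let $b=0$. By Lemma~\ref{lem:noise}(a), applied on blocks as before, the
conditional mean number of edits is whp
\[
 \sum_{i<j}|\tilde p_{ij}-p_{ij}|+O(n)\le\tfrac12a^2n\sqrt d\,\ip{|f|}{\mathbf 1}^2+O(n).
\]
The edits are conditionally independent, so the stated bound follows.
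\end{IEEEproof}

\section{Conclusions and Future Work}\label{sec:end}

In the two-community model with growing degree, the price of hiding from every
detector is determined, up to constants, by the adjacency spectral gap. This gives
a rigorous form to the intuition of \cite{LFWZ} that one should obfuscate by
suppressing a gap. Near the threshold, doing so is cheaper than cancelling the
signal by an unbounded factor.

Several questions remain. We have not treated fixed degree, more than two
communities, or obfuscators that do not know the labels. We have not found the
leading constant as $\lambda\downarrow1$. Finally, the detector in our lower bound
uses exhaustive search, and we do not prove that a polynomial-time detector
tolerates the same number of edits.

\appendices

\section{Proofs of Lemmas~\ref{lem:noise} and~\ref{lem:swap}}\label{app:tools}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:noise}]
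For fixed sign vectors, $u^\top Wv$ has variance $O(n)$ and independent increments
bounded by $2d^{-1/2}$. Bernstein's inequality and a union bound over $4^n$ pairs
give (a).

For (b), condition on $\sigma$ and expand the case $h(x)=x^k$ over walks. Only
walks that use each of their edges at least twice contribute to the mean. A shape
with $v$ vertices and $e$ edges contributes $O(n^{v-1-e}d^{-(k-2e)/2})$. Thus only
trees traversed exactly twice survive. These walks are closed and give the
semicircle moments. Two walks are uncorrelated unless they share a vertex, so the
variance is $O(1/n)$. Polynomial approximation on $[-3,3]$, with high even moments
controlling the tails, gives (b).

The same expansion for four walks from node $1$ gives $\E(W^kx)_1^4=O(1)$. By (b)
and exchangeability, $(h(W)x)_1$ is asymptotically approximated in $L^2$, to any
accuracy, by such polynomial expressions. This gives (c).
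\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:swap}]
Replace the entries one at a time, and write $v=u_i+u_j$. The Taylor remainder
after the quadratic term is $O(e^{\Lambda|t|}\min\{v^2t^2,v^3|t|^3\})\Phi(0)$. The
two conditional expectations therefore differ by at most $\epsilon_{ij}\Phi(0)$,
where
\[
 n\epsilon_{ij}=o(v^2)+O(\min\{v^2,v^3d^{-1/2}\})\quad(i<j),\qquad
 n\epsilon_{ii}=O(v^2).
\]
Since $u$ is spread, $v^2=o(n)$, and both expectations equal $(1+o(1))\Phi(0)$.
Each replacement thus costs a factor at most $1+2\epsilon_{ij}$. Spreadness also
gives $\sum_{i\le j}\epsilon_{ij}=o(n)$.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:rate}}\label{app:rate}

\subsection{Volume}
Fix $U$ with $|q|\le q_0$. Partition the values of $(S,\Gamma,\eta)$ into
polynomially many cells of mesh $1/n$. If $\det\Sigma\ge s^5$, the reference density
is constant on a cell up to a factor $e^{o(n)}$. The set of $P$ in the cell
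consequently has volume at most
\begin{equation}\label{eq:vol}
 \exp\Big(n\big[\log(2\pi e)+\tfrac12\log\det\Gamma
 +\tfrac12\log\det(I-V^\top V)-D+o(1)\big]\Big),
\end{equation}
where we used $\det\Sigma=\det\Gamma\det(I-V^\top V)$.

If $\det\Sigma<s^5$, partition by $(S,\Gamma)$ alone and use the covariance
$\Sigma+s^5I$. The volume is at most $(Cs^5)^{n/2}$. Apart from the uniform weights
of the labels, the integrand is at most $(C/s^2)^n$. These pairs contribute $o(1)$
for small $s$, and we discard them.

\subsection{The Sum over Graphs}
By \eqref{eq:tilt}, we must bound the $\bar P$-expectation of
$\prod_i\phi(r_i)\phi(r_i')$. Since $\phi\ge\iota$ has bounded derivatives,
Lemma~\ref{lem:swap} applies with $u_i=1+|w_i|+|w_i'|$. At the cost of $e^{o(n)}$ we
may take $Y=M+M'+\GOE$. Then
\[
 [r,r']=H-\GOE P,\qquad H=zP-U(\lambda S+\beta I)-\cE=(z\hat P-X)\Gamma^{1/2}.
\]
Let $\mathsf G$ be an $n\times2$ standard Gaussian matrix. Let $\Omega$ be a
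symmetric $2\times2$ matrix with density proportional to $e^{-n\|\Omega\|^2/2}$. Let
$\Omega_0$ be antisymmetric, with a centered Gaussian entry of variance $1/(2n)$.
Take all these independent. Comparing covariances along $\hat P$ and orthogonally to
it gives
\[
 \GOE\hat P+\hat P\Omega_0\ \overset{d}{=}\ \mathsf G+\hat P\Omega .
\]
Since $\|\Omega_0\|\le n^{-1/4}$ whp and $\log\phi$ is Lipschitz, we may replace
$\GOE\hat P$ by $\mathsf G+\hat P\Omega$ at a further cost of $e^{o(n)}$. The event
$\|\Omega\|>1/s$ has probability at most $e^{-n/(3s^2)}$ and contributes $o(1)$ to
the whole integral.

Given $\Omega$, the rows of $[r,r']$ are independent with covariance $\Gamma$. Their
means are the rows $\mu_i$ of $\mu=H-\hat P\Omega\Gamma^{1/2}$, and
\[
 \E\phi(r_i)\phi(r_i')\le\frac{s^2}{\sqrt{\det(\Gamma+s^2I)}}
 \exp\big(-\tfrac12\mu_i(\Gamma+s^2I)^{-1}\mu_i^\top\big)+3\iota .
\]
The columns of $\mu$ are spread, uniformly over $\|\Omega\|\le1/s$. Choose $B$ so
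that the rows of length above $B$ contribute at most $s^3$ to $\|\mu\|^2$. On those
rows, bound the exponential by $1$. Then choose $\iota$ so small that the term
$3\iota$ costs a factor at most $1+s$ on every row. Integration over $\Omega$ bounds
the expectation by
\begin{equation}\label{eq:ball}
 \exp\Big(n\big[\log s^2-\tfrac12\log\det\Gamma-\mathcal J_s+Cs+o(1)\big]\Big),\qquad
 \mathcal J_s=\tfrac12\min_\Omega\big(\|\Omega\|^2+\|\mu(\Gamma+s^2I)^{-1/2}\|^2\big).
\end{equation}

\subsection{Combining the Bounds}
Suppose that $\Gamma$ has a unit eigenvector $v$ with eigenvalue below $s$. Then $Pv$
and $Sv$ have norm at most $C\sqrt s$. Also $\|\cE v\|\le2a^2K^2$, which is much
smaller than $\beta\asymp a^{3/2}$. Hence $\|Hv\|\ge\beta/2$ for small $s$. Since
$\|\hat P\Omega\Gamma^{1/2}v\|\le\sqrt s\|\Omega\|$, we get
$\mathcal J_s\ge c\beta^2/s$. These pairs contribute $o(1)$.

For a regular pair, $\Gamma+s^2I\preceq(1+s)\Gamma$. Therefore
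\[
 (1+s)\mathcal J_s\ge\mathcal J_0
 =\tfrac12\|z\hat P-X\|^2-\tfrac14\|zI-\sym\hat P^*X\|^2=\tfrac{z^2}2-\cF(X).
\]
Multiply the prefactors in \eqref{eq:dens}, the bounds \eqref{eq:tilt},
\eqref{eq:vol} and \eqref{eq:ball}, and the label fraction $e^{-n(q^2/2+q^4/12)}$.
Since $2L+1-z^2/2=2a-\sinh2a$, the exponent is at most
$\cR+\mathcal J_0-\mathcal J_0/(1+s)+Cs$. As $\cR+\mathcal J_0\le C$, this is at most
$\cR/(1+s)+Cs$. Summing over the cells and over $q$ proves the lemma.

\section{Proof of Lemma~\ref{lem:neg}}\label{app:neg}

In this appendix all implied constants are absolute. We take $c_0\le1/2$, so that
$m\asymp a^{1/2}$ and $\beta\asymp a^{3/2}$.

\subsection{The Main Terms}
The function $\cF$ is concave. Linearizing it at $\hat UZ$ gives
$\cF(X)\le\cF(\hat UZ)+\tr(\Xi^*\cE)$, where
\[
 \Xi=[\xi,\xi']=\big(\tfrac z2\hat P-\hat UZ+\tfrac12\hat P\sym(V^\top Z)\big)\Gamma^{-1/2}.
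\]
The term $\tr(\Xi^*\cE)$ and the middle term of $\frac12\tr(MM')$ add up to
\[
 N(f,f')=-a^2\Big[\tfrac\lambda2\ip f{\sigma'}^2+\ip f{w'}\ip f{\xi'}
 +\tfrac\lambda2\ip{f'}\sigma^2+\ip{f'}w\ip{f'}\xi\Big].
\]
Put $\nu_j=(m_j-\rho m)/\sqrt{1-\rho^2}$ and $\nu^2=\nu_1^2+\nu_2^2$. Since
$\Gamma-I$ is symmetric and traceless,
\[
 \rho\big(\ip w{\xi'}+\ip{w'}\xi\big)
 =-\tfrac12\tr\big((I-\Gamma^{-1})S^\top(\lambda S+\beta I)\big).
\]
Using $\tr(S\Gamma^{-1}S^\top)=2m^2+\nu^2$, we obtain
\begin{equation}\label{eq:lin}
 N(w,w')=-\frac{\lambda a^2\nu^2}2+\frac{a^2\beta\rho(\nu_1+\nu_2)}{2\sqrt{1-\rho^2}}
 \le-\frac{a^2\nu^2}4+\frac{a^2\beta^2\rho^2}{1-\rho^2}.
\end{equation}

Let $v_1,v_2\in[0,1)$ be the eigenvalues of $V^\top V$. Put $v_0=1-e^{-2a}$ and
$y_j=v_j/(2-v_j)$, so that $y_0=\tanh a$. The concave quadratic $\cF(\hat UZ)$ is
maximized at $Z_*=z(2I-VV^\top)^{-1}V$, and
\[
 \cF(\hat UZ)\le(y_1+y_2)\cosh^2a-\tfrac14\|Z-Z_*\|^2 .
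\]
Also $\frac12\log(1-v_j)=-\artanh y_j$. Since $\artanh'(y_0)=\cosh^2a$ and
$\artanh''(y)\ge2y$, Taylor's formula gives
\[
 y\cosh^2a-\artanh y\le\tfrac12\sinh2a-a-\tfrac13(y-y_0)^2(y+2y_0).
\]
The constant cancels the one in \eqref{eq:R}. Define
\[
 \cC=\sum_{j=1}^2(v_j-v_0)^2(v_j+a)+\|Z-Z_*\|^2+a^2\nu^2+q^4+s^2 .
\]
Together with \eqref{eq:lin}, these inequalities give
\begin{equation}\label{eq:master}
 \cR\le-c\,\cC-D+s^2+2c_0aq^2+\mathrm{Err},\qquad
 \mathrm{Err}=\frac{a^2\beta^2\rho^2}{1-\rho^2}+a^4\ip f{f'}^2+|N(f,f')-N(w,w')| .
\end{equation}
It remains to show that $\cC+D$ dominates the last two terms.

\subsection{Consequences of the Definition of $\cC$}
Write $\cC=a^3t^2$. Call the pair \emph{near} if $t\le t_0$ and \emph{far} otherwise,
where $t_0$ is a small absolute constant. We claim that
\begin{align}
 \text{near:}&\quad |q|\lesssim at,\qquad|\rho|\lesssim t,\qquad S=m(I+O(t));\label{eq:near}\\
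 \text{far:}&\quad aq^2\lesssim\cC,\qquad\|V\|^3\lesssim\sqrt{\cC},\qquad
 a^2\|\Gamma^{-1/2}\|\lesssim a^{1/4}\sqrt{\cC}.\label{eq:far}
\end{align}
Put $\Theta=zQ^{-1/2}(2I-VV^\top)^{-1}Q^{-1/2}-\lambda I$. Then
$Q^{-1/2}(Z-Z_*)=(\beta I-\Theta S)\Gamma^{-1/2}$, and so
\begin{equation}\label{eq:theta}
 \|\beta I-\Theta S\|\lesssim\|(\beta I-\Theta S)\Gamma^{-1/2}\|\lesssim\sqrt{\cC}.
\end{equation}

\emph{Near pairs.} We have $|v_j-v_0|\le at$, $\nu\le\sqrt a\,t$ and
$|m^2-v_0|\le s^2\le at$. Thus
\[
 S\Gamma^{-1}S^\top=Q^{1/2}VV^\top Q^{1/2}=m^2Q+O(at).
\]
On the other hand, $S\Gamma^{-1/2}=m\Gamma^{1/2}+O(\nu)$, so the same matrix equals
$m^2\Gamma+O(at)$. Hence $\rho=q+O(t)$ and $S=m(Q+O(t))$. Since $z/(2-v_0)=e^a$, we
have $\Theta=e^aQ^{-1}-\lambda I+O(at)=O(a+|q|)$. Therefore
\[
 \beta I-\Theta S=m\big(\lambda(Q-I)+O(at+|q|t)\big).
\]
By \eqref{eq:theta}, $|q|\lesssim at+|q|t$. This gives \eqref{eq:near} for small
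$t_0$, which we now fix.

\emph{Far pairs.} Here $a+\|V\|^2\lesssim\cC^{1/3}$, and
$\Theta=I-Q+O(q^2+\cC^{1/3})$. Both singular values of $I-Q$ equal $|q|$. For small
$q_0$, therefore, either $|q|\lesssim\cC^{1/3}$ or
$|q|m\lesssim\|\Theta S\|\lesssim\beta+\sqrt{\cC}\lesssim\sqrt{\cC}$. In both cases
$aq^2\lesssim\cC$. Finally, \eqref{eq:theta} and $q^4\le\cC$ give
\[
 \beta\|\Gamma^{-1/2}\|\lesssim\sqrt{\cC}+\|\Theta\|\,\|V\|
 \lesssim\cC^{1/2}+\cC^{5/12}\lesssim a^{-1/4}\sqrt{\cC}.
\]
This proves \eqref{eq:far}.

\subsection{Reference Means}
The statistics are invariant under a simultaneous change of sign of a row of $[U,P]$.
Their reference means can thus be computed from scalar variables, with
$\sigma,\sigma'$ symmetric signs of correlation $q$. Put $h=f-w$. Let $x$ be a
combination of the columns of $U$ and $\hat P$ with bounded coefficients. This
includes $w$ and $w'$. We claim that
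\begin{equation}\label{eq:mean1}
 |\E[hx]|\lesssim K\|V\|^3 .
\end{equation}
This is trivial if $\|V\|\ge1/2$. Otherwise write $w=\ell+\zeta$, where $\ell$ is
linear in the labels and $|\ell|\lesssim\|V\|$. The variable $\zeta$ is an independent
centered Gaussian of variance $1-\E\ell^2\ge3/4$. The function
$k(u)=\E\chi(u+\zeta)-u$ is odd, and its first four derivatives are $O(K)$.

If $\tilde\ell$ is a centered Gaussian with the variance of $\ell$, then
$\E k'(\tilde\ell)=0$ by \eqref{eq:chi}. Taylor expansion therefore gives
$k'(u)=O(K\|V\|^2)$ and $k(u)=O(K\|V\|^3)$ for $|u|\lesssim\|V\|$. It also gives
$\E k'(\ell)=O(K\|V\|^3)$, because $\ell$ and $\tilde\ell$ share two moments. Split
$x=x_0+x_1$ into its label part and its Gaussian part. Gaussian integration by parts
yields
\begin{equation}\label{eq:stein}
 \E[hx]=\E[k(\ell)x_0]+\operatorname{cov}(\zeta,x_1)\,\E k'(\ell),
\end{equation}
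which proves \eqref{eq:mean1}.

For near pairs, \eqref{eq:near} gives $\|V\|\asymp\sqrt a$,
$\ell=m\sigma+O(\sqrt a\,t)$, $\ell'=m\sigma'+O(\sqrt a\,t)$ and
$\operatorname{cov}(\zeta,\zeta')=O(t)$. Thus
$\E[k(\ell)\sigma']=qk(m)+O(Ka^{3/2}t)$. Moreover, the reference law is within total
variation $O(t)$ of one in which $w,w'$ are independent and symmetric. With
\eqref{eq:stein}, these facts give
\begin{equation}\label{eq:mean2}
 |\E[h\sigma']|+|\E[hw']|\lesssim K\sqrt{\cC},\qquad|\E[ff']|\lesssim K^2t .
\end{equation}
Comparing $\ell$ with $\tilde\ell$ once more gives $\E|f|\le1/T+O(Ka)$ for near
pairs. Since $KaT\to0$ as $a\to0$, this proves the last assertion of the lemma.

\subsection{The Error Term}
Put $\Lambda=K\sqrt{\cC}+\eta$, so that $\Lambda\lesssim K^2\sqrt{\cC+D}$. By the
definition of $\eta$, we have $\ip hx=\E[hx]+O(\eta)$. All the estimates also hold
with the two copies exchanged.

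For far pairs, \eqref{eq:far} and \eqref{eq:mean1} give
$|\ip hx|\lesssim\min\{\Lambda,K\}$. Since $\|Z\|\lesssim1+\sqrt{\cC}$, the
coefficients of $\xi'$ on the columns of $U$ and $\hat P$ are
$O((1+\sqrt{\cC})\|\Gamma^{-1/2}\|)$. As
$(1+\sqrt{\cC})\min\{\Lambda,K\}\le2\Lambda$, we obtain
\[
 \mathrm{Err}\lesssim a^{3/2}\cC+aK^4\cC+a^{1/4}K\Lambda\sqrt{\cC}.
\]

For near pairs, each of $Q,\Gamma,V,Z$ is a bounded multiple of $I$ plus $O(t)$.
Hence $\xi'$ is a bounded combination of $\sigma'$ and $w'$, plus a combination of
all four vectors with coefficients $O(t)$. For $x\in\{\sigma',w',\xi'\}$, equations
\eqref{eq:near}, \eqref{eq:mean1} and \eqref{eq:mean2} give $|\ip wx|\lesssim t$ and
$|\ip hx|\lesssim\Lambda$. Therefore
\[
 \mathrm{Err}\lesssim a^2\cC+a^4(K^4t^2+\eta^2)+a^2(t\Lambda+\Lambda^2).
\]

In both cases $\mathrm{Err}\lesssim a^{1/4}K^4(\cC+D)\le a^{1/20}(\cC+D)$ and
$aq^2\lesssim\cC$. Taking $c_0$ and $a_0$ small in \eqref{eq:master} completes the
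proof.

\end{document}
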